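# Two Shots Suffice: The Communication Cost of Distributed PCA with RBF Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter determines, up to logarithmic factors, the communication needed for RBF kernel PCA when the features of $T$ samples are split among $J$ agents. Let $D$ be the number of components, and let $\nu$ be the total variance of the data relative to the squared kernel width. For a small fixed relative error and $T\gg JD$, the total cost is $T(D+\min\{J,\nu\})$. A two-round algorithm attains this cost, no number of rounds improves it, and every one-round algorithm needs order $JDT$. The usual choice of width gives $\nu=O(1)$, so a second round saves the whole factor $J$. No eigengap or eigenvalue decay is assumed. The algorithm also applies to all scale mixtures of RBF kernels and to kernel clustering.

## I. Introduction

Kernel principal component analysis (KPCA) [1] extracts nonlinear features from the leading eigenvectors of a kernel matrix $\mathbf K\in\mathbb R^{T\times T}$. It solves

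$$
\mathrm{OPT}=\min_{\mathbf V^\top\mathbf V=\mathbf I_D}\mathrm{err}(\mathbf V),\qquad
\mathrm{err}(\mathbf V)=\operatorname{tr}\mathbf K-\operatorname{tr}(\mathbf V^\top\mathbf K\mathbf V). \tag{1}
$$

Distributed data are partitioned horizontally when each agent holds some of the samples, and vertically when each agent holds some of the features. In the vertical regime, every entry of $\mathbf K$ depends on every agent.

Distributed linear PCA is well understood [2], [3]. In particular, Ghadiri et al. [4] obtain communication that is additive in the number of agents and the size of the output. For KPCA, Balcan et al. [5] give relative-error guarantees in the horizontal regime.

For the vertical regime, He, Lv, Yang and Huang [6] use the fact that an RBF kernel matrix is the Hadamard product of the local ones. Their one-shot algorithm, DKPCA, sends $D$ eigenvectors per agent, or $JDT$ numbers in total. Its error bound grows with $J$ and depends on the local spectra and the global eigengap. Another vertical method appears in [7], and Woodruff and Zhong [8] obtain additive error for random Fourier features of split data. Relative error can be obtained by running the Nyström method of [9] on sums of local squared distances, which again costs about $JDT$ numbers. Since the output has only $DT$ entries, it is natural to ask whether the factor $J$ is necessary.

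In this letter, we answer this question. Let $\nu$ be the total variance divided by $2\sigma^2$, where $\sigma$ is the kernel width. For a small fixed relative error, we prove the following.

- Two rounds and $\tilde O\big(T(D+\min\{J,\nu\})+JD^2\big)$ words suffice for every data set.
- With any number of rounds, $\Omega\big(T(D+\min\{J,\nu\})\big)$ bits are necessary.
- With one round, $\Omega(JDT)$ bits are necessary, however small $\nu$ is.

For features of unit variance, the width used in [6], one third of the square root of the number of features, gives $\nu=4.5$. In that setting and for large $T$, the whole network sends as much as one agent of DKPCA, up to logarithmic factors. For narrow kernels the cost rises to $T(D+J)$. This rise has no counterpart in linear PCA.

## II. Distributed Kernel PCA

### A. Preliminaries and Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the Hadamard product. The letters $C,c$ denote positive absolute constants that may change between lines. The notation $\tilde O$ hides powers of $\log(T/\epsilon)$.

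The data matrix $\mathbf X\in\mathbb R^{M\times T}$ has columns $\mathbf x_p$, and agent $j$ holds a block of rows $\mathbf X^{(j)}\in\mathbb R^{M_j\times T}$. Each agent first centers its rows, which leaves all distances unchanged. We consider kernels

$$
\mathbf K(p,q)=\psi(\|\mathbf x_p-\mathbf x_q\|^2),\qquad \psi(s)=\int e^{-ts}\,d\mu(t), \tag{2}
$$

where $\mu$ is a probability measure on $[0,\infty)$. Let $\gamma\in(0,\infty]$ be the supremum of its support. The *spread* of the data is

$$
\nu=\gamma\|\mathbf X\|_F^2/T .
$$

The RBF kernel is the case where $\mu$ is a point mass at $\gamma=1/(2\sigma^2)$. By Schoenberg's theorem [10], (2) covers every normalized continuous radial kernel that is positive definite in all dimensions, including the Laplace and Matérn kernels.

Each agent exchanges self-delimiting messages with a fusion center over its own link, and all parties share random bits. We count traffic in both directions, so a broadcast is charged $J$ times. In one round, the center may send messages and the agents reply. Only the center must produce the output $\hat{\mathbf V}$, which should satisfy

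$$
\mathrm{err}(\hat{\mathbf V})\le(1+\epsilon)\,\mathrm{OPT}. \tag{3}
$$

### B. Two-shot algorithm for kernel PCA

DKPCA factors the RBF kernel along the agents. We factor it along a subspace $U\subseteq\mathbb R^M$ and its orthogonal complement. Let $\mathbf f_p$ be the projection of $\mathbf x_p$ onto $U$, let $h_p=\|\mathbf x_p-\mathbf f_p\|$, and define

$$
\mathbf K_U(p,q)=\psi\big(\|\mathbf f_p-\mathbf f_q\|^2+h_p^2+h_q^2\big). \tag{4}
$$

We will see that $\mathbf K_U$ is the Gram matrix of an orthogonal projection of the data in the kernel space. The algorithm finds a good $U$ of dimension $\tilde O(D/\epsilon)$ and estimates every $\mathbf f_p$ and $h_p$.

Let $C_0$ be a sufficiently large integer constant, and set

$$
n=\lceil C_0(D/\epsilon+\log T)\rceil,\qquad r=\lceil C_0/\epsilon^2\rceil .
$$

*The subspace.* A randomized range finder [11] captures the leading linear directions. These may be dominated by distant samples, although each sample contributes at most one to the kernel error. We suppress such samples by subsampling at all dyadic rates, a device also used in robust regression [12].

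For $l=0,\dots,\lceil\log_2T\rceil$, let $S_l$ contain each sample independently with probability $2^{-l}$. Let $\boldsymbol\Omega_l\in\mathbb R^{T\times C_0n}$ have independent random signs in the rows $S_l$ and zeros elsewhere. Put

$$
\boldsymbol\Omega=[\boldsymbol\Omega_0,\boldsymbol\Omega_1,\dots],\qquad \mathbf Y=\mathbf X\boldsymbol\Omega,\qquad U=\operatorname{range}\mathbf Y .
$$

The shared matrix $\boldsymbol\Omega$ has $k=O(n\log T)$ columns.

*The projections.* We estimate $\mathbf f_p$ by regression on features sampled by leverage score [13]. With $\mathbf y_i^\top$ the $i$-th row of $\mathbf Y$, feature $i$ is sampled with probability

$$
\pi_i=\min\{1,\ \beta\,\mathbf y_i^\top(\mathbf Y^\top\mathbf Y)^+\mathbf y_i\},\qquad \beta=r+C_0\log k . \tag{5}
$$

*The distances.* Estimating $h_p^2$ as $\|\mathbf x_p\|^2-\|\mathbf f_p\|^2$ suffers from cancellation, and sending the projections back to the agents is too expensive. Instead, the center compares a few entries of a sketch of the data with its own prediction of them. The entries are selected by shared thresholds, as in coordinated sampling [14], so an entry that does not arrive is known to be small.

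Let $\mathbf G$ be block diagonal, with blocks $\mathbf G^{(j)}\in\mathbb R^{r\times M_j}$ of independent random signs divided by $\sqrt r$. Put $\mathbf A=\mathbf G\mathbf X\in\mathbb R^{Jr\times T}$. Let $\xi_{ap}$ be shared independent uniform variables on $(0,1)$, one for each entry of $\mathbf A$.

---

**Algorithm 1.** Two-shot KPCA in the vertical regime.

1. **First round.** Agent $j$ computes $\mathbf Y^{(j)}=\mathbf X^{(j)}\boldsymbol\Omega$. It sends $\mathbf Y^{(j)\top}\mathbf Y^{(j)}$ and $\mathbf G^{(j)}\mathbf Y^{(j)}$. It also sends, with their indices, those of its entries $A_{ap}$ that satisfy $r^2\gamma A_{ap}^2\ge\xi_{ap}$. Let $\tilde{\mathbf A}$ be $\mathbf A$ with the unsent entries set to zero.
2. **Second round.** The center broadcasts $\mathbf Y^\top\mathbf Y$. Each row $i$ of $\mathbf X$ is sent by its owner, independently, with probability $\pi_i$.
3. For each $p$, the center finds $\mathbf c_p$ minimizing $\sum_{i\text{ sent}}(\mathbf y_i^\top\mathbf c-X_{ip})^2/\pi_i$. Write $\hat{\mathbf f}_p=\mathbf Y\mathbf c_p$.
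4. The center computes the prediction $\mathbf B=\mathbf G\mathbf Y[\mathbf c_1,\dots,\mathbf c_T]$ and
$$
\hat z_p=\sum_{a:\ \xi_{ap}\le\rho_{ap}}\frac{(\tilde A_{ap}-B_{ap})^2}{\rho_{ap}},\qquad
\rho_{ap}=\min\{1,\ r\gamma\max(\tilde A_{ap}^2,B_{ap}^2)\}. \tag{6}
$$
5. **Return** the $D$ leading eigenvectors $\hat{\mathbf V}$ of
$$
\hat{\mathbf K}(p,q)=\psi\big(\|\hat{\mathbf f}_p-\hat{\mathbf f}_q\|^2+\hat z_p+\hat z_q\big).
$$

---

The distances in Step 5 are computed from $\mathbf Y^\top\mathbf Y$ and the vectors $\mathbf c_p$. If $\gamma=\infty$, all of $\mathbf A$ is sent and $\rho_{ap}=1$.

**Approximation Analysis.** The guarantee needs no assumption on the data.

**Theorem 1.** *For every $\mathbf X$, every kernel (2), $1\le D\le T$ and $0<\epsilon<1$, the following holds with probability at least $0.9$. Algorithm 1 satisfies (3), and the number of words it transmits is*

$$
O\big(Tk\beta+T\min\{Jr,\nu r^2\}+Jk(k+r)\big)
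=\tilde O\!\left(\frac{DT}{\epsilon^3}+T\min\Big\{\frac J{\epsilon^2},\frac\nu{\epsilon^4}\Big\}+\frac{JD^2}{\epsilon^3}\right). \tag{7}
$$

*More generally, fix a nonempty compact family $\mathcal V$ of $T\times D$ matrices with orthonormal columns. If Step 5 maximizes $\operatorname{tr}(\mathbf V^\top\hat{\mathbf K}\mathbf V)$ over $\mathcal V$, the same statement holds with $\min_{\mathcal V}\mathrm{err}$ in place of $\mathrm{OPT}$.*

The proof is in the supplemental materials. The general form covers centered KPCA, by fixing one column to be constant, and kernel $D$-means, by taking normalized cluster indicators.

If $\mathbf K$ has an eigengap and leading eigenvectors $\mathbf V$, the curvature lemma of [15] turns (3) into

$$
\|\sin\Theta(\mathbf V,\hat{\mathbf V})\|_F^2\le
\frac{\mathrm{err}(\hat{\mathbf V})-\mathrm{OPT}}{\lambda_D(\mathbf K)-\lambda_{D+1}(\mathbf K)}\le
\frac{\epsilon\,\mathrm{OPT}}{\lambda_D(\mathbf K)-\lambda_{D+1}(\mathbf K)} .
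$$

This is the error measure of [6], with no dependence on $J$ or on the local spectra.

**Communication and Computation Cost.** Table I compares the costs. The term $JD^2$ is absorbed once $T\ge JD$. Even when $\nu=\infty$, the cost is then $\tilde O(T(D+J))$ for fixed $\epsilon$.

*Table I. Total communication for RBF kernels and fixed $\epsilon$. Algorithms are measured in words and lower bounds in bits.*

| Method | Rounds | Communication | Error |
|---|---|---|---|
| Central KPCA | 1 | $O(MT)$ | exact |
| DKPCA [6] | 1 | $O(JDT)$ | depends on $J$ and the spectra |
| Nyström [9] on local distances | $O(\log T)$ | $\tilde O(JDT)$ | (3) |
| Algorithm 1 | 2 | $\tilde O(T(D+\min\{J,\nu\})+JD^2)$ | (3) |
| Lower bound | any | $\Omega(T(D+\min\{J,\nu\}))$ | (3) |
| Lower bound | 1 | $\Omega(JDT)$ | (3) |

Words and bits differ only by a logarithmic factor. Suppose the data are $b$-bit integers in a common unit. Up to known scale factors, every transmitted word is then an integer of $O(b+\log(MT/\epsilon))$ bits, so no message needs rounding.

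For fixed $k$ and $r$, Steps 1–4 take time linear in $T$. Step 5 forms and diagonalizes one $T\times T$ matrix, as DKPCA does.

## III. Lower Bounds

We next show that both leading terms of (7), and the second round, are necessary.

**Theorem 2.** *There are absolute constants $c,\epsilon_0\in(0,1)$ with the following property. Consider an RBF kernel, $J\ge1$, $\nu>0$, $2\le D\le cT$ and $M_j\ge D$. Suppose a randomized protocol achieves (3) with $\epsilon=\epsilon_0$ and probability at least $2/3$ on every data set of spread at most $\nu$. Then:*

*(a) its worst-case cost is $\Omega\big(T(D+\min\{J,\nu\})\big)$ bits, whatever the number of rounds;*

*(b) if it is one-shot, its worst-case cost is $\Omega(JDT)$ bits.*

*Before centering, the hard inputs have entries in $\{0,\pm1\}$ in a suitable unit.*

The proof is in the supplemental materials. The bounds $DT$ and $JDT$ follow by counting.

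The bound $T\min\{J,\nu\}$ comes from the product structure of the kernel: a single agent can remove a sample from the main cluster. In the hard instance, each agent sees many unusual samples and cannot tell for which of them it is the only witness. We quantify this with the information method of Bar-Yossef et al. [16]. The input distribution is similar to that of Braverman et al. [17] for set disjointness.

Part (b) is also tight up to logarithms. If each agent uses its local Gram matrix in (5), the probabilities only increase and the broadcast is unnecessary. The same analysis then gives a one-shot protocol of cost $\tilde O(JDT/\epsilon^3)$.

## IV. Conclusion

This letter showed that, for a small fixed relative error, $D\ge2$ and $T\gg JD$, vertically partitioned RBF kernel PCA costs $T(D+\min\{J,\nu\})$ up to logarithmic factors. Two rounds reach this cost, while one round costs $JDT$. We have not determined the best powers of $1/\epsilon$, or whether the term $JD^2$ is needed. Algorithm 1 reveals the sampled features to the center, so we make no privacy claim.

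## Supplemental Materials

### A. Proof of Theorem 1

Constants $C$ below do not depend on $C_0$. Let $\phi:\mathbb R^M\to\mathcal H$ satisfy $\langle\phi(\mathbf x),\phi(\mathbf y)\rangle=e^{-\|\mathbf x-\mathbf y\|^2}$. For $t\ge0$, let $\Phi^t$, $\Phi_U^t$ and $\hat\Phi^t$ have the columns

$$
\phi(\sqrt t\,\mathbf x_p),\qquad e^{-th_p^2}\phi(\sqrt t\,\mathbf f_p),\qquad e^{-t\hat z_p}\phi(\sqrt t\,\hat{\mathbf f}_p),
$$

respectively, and put $\Psi^t=\Phi^t-\Phi_U^t$.

Without the superscript, each column is regarded as a function of $t$ in $L^2(\mu;\mathcal H)$. Squared Frobenius norms are then averages over $\mu$. The Gram matrices of $\Phi,\Phi_U,\hat\Phi$ are $\mathbf K,\mathbf K_U,\hat{\mathbf K}$, and $\mathrm{err}(\mathbf V)=\|\Phi(\mathbf I-\mathbf V\mathbf V^\top)\|_F^2$.

Let $\mathbf R$ have the columns $\mathbf x_p-\mathbf f_p$. A subscript $S$ restricts a matrix to the samples in $S$.

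**Lemma 1.** *For any subspace $U$, let $\mathcal P$ be the orthogonal projector onto the closed span of $\phi(U)$. Then $\Phi_U^t=\mathcal P\Phi^t$. For every sample $p$ and every set $S$,*

$$
\|\Psi_p^t\|^2=1-e^{-2th_p^2}\ge\tfrac45\min\{th_p^2,1\},\qquad
\|\Psi_S^t\|^2\le2t\|\mathbf R_S\|^2 .
$$

*Proof.* By scaling, take $t=1$. For $\mathbf u\in U$ we have $\|\mathbf x_p-\mathbf u\|^2=h_p^2+\|\mathbf f_p-\mathbf u\|^2$. Hence $\phi(\mathbf x_p)-e^{-h_p^2}\phi(\mathbf f_p)$ is orthogonal to $\phi(\mathbf u)$. This proves the projection formula and the value of $\|\Psi_p^1\|^2$. The lower bound follows from concavity and $1-e^{-2}\ge4/5$.

In the rest of this proof, $\mathbf K$ and $\mathbf K_U$ denote the matrices for $t=1$, restricted to $S$. Put $\mathbf N=2\mathbf R_S^\top\mathbf R_S$, so that $\mathbf K(p,q)=\mathbf K_U(p,q)e^{N_{pq}}$. By the Schur product theorem, the Gram matrix of $\Psi^1_S$ satisfies

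$$
\mathbf K-\mathbf K_U=\mathbf K_U\circ\sum_{m\ge1}\frac{\mathbf N^{\circ m}}{m!}
\preceq\mathbf K_U\circ\sum_{m\ge1}\frac{\mathbf N^{\circ m}}{(m-1)!}
=\mathbf N\circ\mathbf K\preceq\|\mathbf N\|\,\mathbf I .
$$

The last step uses the unit diagonal of $\mathbf K$. ∎

The next lemma is the standard range-finder bound [11] for random signs. Let $\operatorname{tail}_d(\mathbf Z)$ be the sum of the squared singular values of $\mathbf Z$ after the $d$ largest.

**Lemma 2.** *Let $\mathbf Z$ be fixed, and let $\boldsymbol\Sigma$ be a random sign matrix with $N=C_0n$ columns. With probability at least $1-4e^{-n}$, the projector $\mathbf P$ onto the range of $\mathbf Z\boldsymbol\Sigma$ satisfies*

$$
\|(\mathbf I-\mathbf P)\mathbf Z\|^2\le C\operatorname{tail}_{4n}(\mathbf Z)/n .
$$

*Proof.* Let $\mathbf W$ contain the $8n$ leading right singular vectors of $\mathbf Z$, or all of them if there are fewer. Put $\mathbf Z'=\mathbf Z(\mathbf I-\mathbf W\mathbf W^\top)$. Both $\|\mathbf Z'\|_F^2$ and $4n\|\mathbf Z'\|^2$ are at most $\operatorname{tail}_{4n}(\mathbf Z)$.

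By [18, Thm. 4.6.1] and [19, Thm. 3.2], each of the bounds

$$
\sigma_{\min}(\mathbf W^\top\boldsymbol\Sigma)\ge\sqrt N/2,\qquad
\|\mathbf Z'\boldsymbol\Sigma\|\le C\big(\|\mathbf Z'\|_F+\sqrt N\|\mathbf Z'\|\big)
$$

fails with probability at most $2e^{-n}$. When both hold,

$$
\mathbf Z-\mathbf Z\boldsymbol\Sigma(\mathbf W^\top\boldsymbol\Sigma)^+\mathbf W^\top
=\mathbf Z'-\mathbf Z'\boldsymbol\Sigma(\mathbf W^\top\boldsymbol\Sigma)^+\mathbf W^\top .
$$

Applying $\mathbf I-\mathbf P$ gives $\|(\mathbf I-\mathbf P)\mathbf Z\|\le\|\mathbf Z'\|+2\|\mathbf Z'\boldsymbol\Sigma\|/\sqrt N$, which proves the claim. ∎

We now show that the subspace of Algorithm 1 captures any fixed set of $D$ components.

**Lemma 3.** *There is an event $\mathcal G$, determined by $\boldsymbol\Omega$ and of probability at least $0.99$, such that every fixed $\mathbf V$ with $D$ orthonormal columns satisfies*

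$$
\mathbb E\big[1_{\mathcal G}\|\Psi\mathbf V\|_F^2\big]\le C\,\frac Dn\,\mathrm{OPT}.
$$

*Proof.* Guruswami and Sinop [20] show that, for $d\ge D$, every matrix has at most $d$ columns such that projecting onto their span leaves squared Frobenius error at most $\frac{d+1}{d+1-D}\operatorname{tail}_D$. Apply this to $\Phi$ with $d=2D$, and let $U_*\subseteq\mathbb R^M$ be the span of the selected samples. Put

$$
g_p=\operatorname{dist}(\mathbf x_p,U_*)^2,\qquad \Gamma_t=\sum_p\min\{tg_p,1\}.
$$

The projector of Lemma 1 for $U_*$ fixes the selected columns of $\Phi$. It therefore leaves error at most $2\,\mathrm{OPT}$, and Lemma 1 gives

$$
\int\Gamma_t\,d\mu(t)\le\tfrac52\,\mathrm{OPT}. \tag{8}
$$

Let $O_l$ be a fixed set of $\min\{T,2^ln\}$ samples with the largest $g_p$. Let $\mathcal G$ be the event that, for every $l$, we have $|S_l\cap O_l|\le2n$ and the conclusion of Lemma 2 holds for $\mathbf X_{S_l}$ and the signs of $\boldsymbol\Omega_l$. By Chernoff's inequality and Lemma 2, each level fails with probability at most $e^{-n/3}+4e^{-n}$. Thus $\Pr(\mathcal G)\ge0.99$.

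On $\mathcal G$, the space spanned by $U_*$ and the samples in $S_l\cap O_l$ has dimension at most $4n$. Since $U$ contains the range of $\mathbf X\boldsymbol\Omega_l$, it follows that

$$
\|\mathbf R_{S_l}\|^2\le\frac Cn\sum_{p\in S_l\setminus O_l}g_p\qquad\text{for every } l. \tag{9}
$$

Fix $t$, and take the least $l\ge0$ with $2^ln\ge\Gamma_t$. This level is available because $\Gamma_t\le T$, and it is not random. Write $\tau=2^l$ and $S=S_l$. At most $\Gamma_t$ samples have $tg_p>1$, so all of them lie in $O_l$. Lemma 1 and (9) give, on $\mathcal G$,

$$
\|\Psi_S^t\|^2\le\frac Cn\sum_{p\in S}\min\{tg_p,1\}. \tag{10}
$$

If $l=0$, then $S$ contains all samples, and (10) gives $\|\Psi^t\mathbf V\|_F^2\le CD\Gamma_t/n$.

If $l\ge1$, then $\tau<2\Gamma_t/n$. We decompose

$$
\Psi^t\mathbf V=(I-\mathcal P)\big(\Phi^t\mathbf V-\tau\Phi_S^t\mathbf V_S\big)+\tau\Psi_S^t\mathbf V_S .
$$

The columns of $\Phi^t$ are unit vectors and $\|\mathbf V\|_F^2=D$. Independent sampling therefore gives

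$$
\mathbb E\|\Phi^t\mathbf V-\tau\Phi_S^t\mathbf V_S\|_F^2=(\tau-1)D .
$$

For the second term, use (10) and separate distinct from equal sample indices:

$$
\tau^2\,\mathbb E\big[1_{\mathcal G}\|\Psi_S^t\|^2\|\mathbf V_S\|_F^2\big]
\le\frac{C\tau^2}{n}\Big(\frac{\Gamma_tD}{\tau^2}+\frac D\tau\Big).
$$

Both quantities are at most $CD\Gamma_t/n$. The event $\mathcal G$ does not depend on $t$, so we may integrate over $\mu$ and apply (8). ∎

**Lemma 4.** *Condition on $\boldsymbol\Omega$. There is an event $\mathcal G'$ of probability at least $0.99$ such that*

$$
\mathbb E\big[1_{\mathcal G'}\|\hat\Phi-\Phi_U\|_F^2\big]\le\frac Cr\,\|\Psi\|_F^2 .
$$

*Proof. Step 1: projections.* Let $\mathbf u_i^\top$ be the rows of an orthonormal basis matrix of $U$, so that $\pi_i=\min\{1,\beta\|\mathbf u_i\|^2\}$. Put $w_i=1/\pi_i$ if feature $i$ is sent and $w_i=0$ otherwise. Let $\mathcal G'$ be the event

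$$
\mathbf H=\sum_iw_i\mathbf u_i\mathbf u_i^\top\succeq\mathbf I/2 .
$$

Here $\mathbb E\mathbf H=\mathbf I$. Each random summand has norm at most $1/\beta$, and the deterministic summands can be split into pieces of that size. The matrix Chernoff bound [21] gives $\Pr(\mathcal G')\ge1-ke^{-\beta/8}\ge0.99$.

On $\mathcal G'$, the vector $\hat{\mathbf f}_p-\mathbf f_p$ has coordinates $\mathbf H^{-1}\sum_iw_i\mathbf u_iR_{ip}$. The sum has mean zero because the columns of $\mathbf R$ are orthogonal to $U$. Its second moment is

$$
\sum_{i:\,0<\pi_i<1}(\pi_i^{-1}-1)\|\mathbf u_i\|^2R_{ip}^2\le h_p^2/\beta .
$$

Since $\beta\ge r$, the error $d_p=\|\hat{\mathbf f}_p-\mathbf f_p\|^2$ satisfies

$$
\mathbb E[1_{\mathcal G'}d_p]\le4h_p^2/r . \tag{11}
$$

*Step 2: distances.* Condition also on the sampled features, which are independent of $\mathbf G$ and $\xi$. Put

$$
z_p=\|\mathbf x_p-\hat{\mathbf f}_p\|^2=h_p^2+d_p,\qquad
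s_p=\|\mathbf G(\mathbf x_p-\hat{\mathbf f}_p)\|^2=\sum_a(A_{ap}-B_{ap})^2 .
$$

The second and fourth moments of random sign sums give $\mathbb Es_p=z_p$ and $\operatorname{Var}s_p\le2z_p^2/r$.

Let $z_p^\circ$ be the estimator (6) computed with $\mathbf A$ in place of $\tilde{\mathbf A}$. Given $\mathbf G$, it is a sum of independent terms and has mean $s_p$. Its inclusion probabilities are at least $\min\{1,r\gamma(A_{ap}-B_{ap})^2/4\}$, so its conditional variance is at most $4s_p/(r\gamma)$. Hence

$$
\mathbb Ez_p^\circ=z_p,\qquad \operatorname{Var}z_p^\circ\le\frac{2z_p^2}r+\frac{4z_p}{r\gamma}.
$$

We compare $\hat z_p$ with $z_p^\circ$ term by term. Entries that were sent contribute equally. An unsent entry has $r^2\gamma A_{ap}^2<\xi_{ap}$. It is therefore included in either sum exactly when $\xi_{ap}\le r\gamma B_{ap}^2$. In that case $A_{ap}^2<B_{ap}^2/r$, so the two denominators agree and the ratio of the numerators lies within $1\pm4/\sqrt r$. Thus $|\hat z_p-z_p^\circ|\le4z_p^\circ/\sqrt r$. For every finite $t\le\gamma$, it follows that

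$$
\mathbb E(t\hat z_p-tz_p)^2\le\frac Cr\big((tz_p)^2+tz_p\big). \tag{12}
$$

*Step 3: passing to the kernel space.* For $x\ge0$ and $y>0$, convexity gives

$$
|e^{-x}-e^{-y}|\le|x-y|\,\frac{1-e^{-y}}y\le|x-y|\min\{1,1/y\}.
$$

Together with (12), this yields

$$
\mathbb E(e^{-t\hat z_p}-e^{-tz_p})^2\le\frac Cr\min\{tz_p,1\}.
$$

We also have $1-e^{-x}\le\sqrt x$ and $\|\phi(\mathbf x)-\phi(\mathbf y)\|\le\sqrt2\|\mathbf x-\mathbf y\|$. Hence

$$
\|\hat\Phi_p^t-\Phi_{U,p}^t\|\le|e^{-t\hat z_p}-e^{-tz_p}|+(1+\sqrt2)\,e^{-th_p^2}\sqrt{td_p}.
$$

Square this inequality and average over the sampled features, using (11) and $xe^{-2x}\le\min\{x,1\}$. We obtain

$$
\mathbb E\big[1_{\mathcal G'}\|\hat\Phi_p^t-\Phi_{U,p}^t\|^2\big]\le\frac Cr\min\{th_p^2,1\}\le\frac Cr\|\Psi_p^t\|^2 .
$$

Summing over $p$ and integrating over $\mu$ proves the lemma. ∎

**Completion of the proof.** Let $\mathbf V_*$ minimize $\mathrm{err}$ over $\mathcal V$. Put $\mathbf Q_*=\mathbf I-\mathbf V_*\mathbf V_*^\top$, $\hat{\mathbf Q}=\mathbf I-\hat{\mathbf V}\hat{\mathbf V}^\top$ and $\delta=\|\hat\Phi-\Phi_U\|_F$. The ranges of $\Psi$ and $\Phi_U$ are orthogonal, so

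$$
\Lambda:=\|\Psi\|_F^2+\|\Phi_U\mathbf Q_*\|_F^2=\mathrm{err}(\mathbf V_*)+\|\Psi\mathbf V_*\|_F^2 .
$$

The choice of $\hat{\mathbf V}$ gives $\|\hat\Phi\hat{\mathbf Q}\|_F\le\|\hat\Phi\mathbf Q_*\|_F$, and hence $\|\Phi_U\hat{\mathbf Q}\|_F\le\|\Phi_U\mathbf Q_*\|_F+2\delta$. Therefore

$$
\mathrm{err}(\hat{\mathbf V})\le\|\Psi\|_F^2+\|\Phi_U\hat{\mathbf Q}\|_F^2\le(\sqrt\Lambda+2\delta)^2 .
$$

Now use Lemmas 3 and 4, Markov's inequality, and $\mathrm{OPT}\le\mathrm{err}(\mathbf V_*)$. With probability at least $0.96$,

$$
\Lambda\le(1+CD/n)\,\mathrm{err}(\mathbf V_*),\qquad \delta^2\le C\Lambda/r .
$$

For large $C_0$, these bounds give $\mathrm{err}(\hat{\mathbf V})\le(1+\epsilon)\,\mathrm{err}(\mathbf V_*)$.

It remains to count words. The Gram matrices, the matrices $\mathbf G^{(j)}\mathbf Y^{(j)}$ and the broadcast take $O(Jk(k+r))$ words. The expected number of sampled features is at most $\beta k$, and each takes $T$ words. The expected number of entries of $\mathbf A$ sent is at most

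$$
\min\{JrT,\ r^2\gamma\,\mathbb E\|\mathbf A\|_F^2\}=T\min\{Jr,\nu r^2\}.
$$

By Markov's inequality, (7) holds with probability at least $0.98$. A union bound proves Theorem 1. ∎

### B. Proof of Theorem 2

Rescale so that $2\sigma^2=1$. We describe the inputs before centering, and all unspecified features are zero. Since $T\ge2/c$, we may assume that $T$ is large.

**The bounds $DT$ and $JDT$.** Let $d=D-1$. Give one agent the matrix $\alpha\mathbf Z$, where $\mathbf Z$ is uniform in $\{\pm1\}^{d\times T}$. Choose $\alpha>0$ so that $4\alpha^2d^2T<1$ and $J\alpha^2d\le\nu$. With $\theta=2\alpha^2d\le1$, the exponential series gives

$$
e^\theta\mathbf K=\mathbf 1\mathbf 1^\top+2\alpha^2\mathbf Z^\top\mathbf Z+\mathbf E,\qquad
\mathbf E\succeq0,\quad\operatorname{tr}\mathbf E\le T\theta^2 .
$$

The first two terms have total rank at most $D$, so $e^\theta\mathrm{OPT}\le T\theta^2$. Any output with error at most $2\,\mathrm{OPT}$ therefore satisfies

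$$
\|\mathbf Z(\mathbf I-\hat{\mathbf V}\hat{\mathbf V}^\top)\|_F^2\le T\theta^2/\alpha^2<1 .
$$

Each row of $\mathbf Z$ is then the sign pattern of a vector in the span of $\hat{\mathbf V}$. A $D$-dimensional subspace meets at most $\sum_{i\le D}\binom Ti\le2^{T/2}$ open orthants. So one output is correct for at most $2^{dT/2}$ of the $2^{dT}$ inputs.

For fixed coins, the output is determined by the transcript on this agent's link. The probability of succeeding with a transcript of at most $dT/4$ bits is thus at most $2^{1-dT/4}\le1/6$. Hence this link carries at least $dT/8$ bits in expectation, which proves the bound $\Omega(DT)$.

This argument applies to each agent. In a one-shot protocol, an agent's message does not depend on the other agents' data. Give every agent $\alpha\mathbf Z$. The spread is at most $\nu$, and the expected total cost is at least $JdT/8$. This proves (b).

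**The bound $T\min\{J,\nu\}$.** Choose a small constant $\eta$, then large constants $s$ and $m_0$, and finally a small $c$. Take $\epsilon_0=\eta$ and $m=\min\{J,\lfloor\nu/s^2\rfloor\}$. If $m<m_0$, then $\min\{J,\nu\}=O(1)$ and the previous bound suffices. Otherwise it is enough to prove a bound of $\Omega(mT)$.

*Step 1: the input.* Agent $j\le m$ holds one feature, with values $s\,a_{jp}$ and $a_{jp}\in\{0,1\}$. The spread is at most $s^2m\le\nu$. The samples are independent and have three types.

- *Clean*, with probability $1/4$: all $m$ bits are zero.
- *Single*, with probability $1/4$: one uniformly chosen agent has bit one, and the others have zero.
- *Noisy*, with probability $1/2$: the bits are independent and uniform.

*Step 2: KPCA separates clean samples from single ones.* Let $\mathbf z\in\{0,1\}^T$ indicate the samples whose bits are all zero, and write $\mathbf K=\mathbf z\mathbf z^\top+\mathbf E$. An entry of $\mathbf E$ lies in $[0,e^{-s^2}]$ unless the two samples have the same nonzero bit vector. Each nonzero bit vector has probability at most $1/m$. Thus

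$$
\mathbb E\|\mathbf E\|_F^2\le T^2\big(e^{-2s^2}+1/m+1/T\big).
$$

With probability at least $1-\eta$, we therefore have $\|\mathbf E\|\le\eta T$, and the count of each type is within $\eta T$ of its mean.

In that case $\|\mathbf z\|^2\ge T/5$ and $\lambda_1(\mathbf K)-\lambda_2(\mathbf K)\ge T/6$. By the Davis–Kahan theorem, the leading eigenvector $\mathbf v_1$ makes an angle $O(\eta)$ with the line through $\mathbf z$. Put $\mathbf P=\hat{\mathbf V}\hat{\mathbf V}^\top$. Ky Fan's maximum principle, applied to $\mathbf K-(\lambda_1-\lambda_2)\mathbf v_1\mathbf v_1^\top$, gives

$$
\mathrm{err}(\hat{\mathbf V})-\mathrm{OPT}\ge(\lambda_1-\lambda_2)\|(\mathbf I-\mathbf P)\mathbf v_1\|^2 .
$$

Since $\mathrm{OPT}\le T$, a successful output has $\|(\mathbf I-\mathbf P)\mathbf z\|^2\le C\eta T$.

To let the center estimate $\mathbf P\mathbf z$, we add a preliminary step to the protocol. Fresh shared coins select $N=\lceil D/\eta^2\rceil$ uniform indices $p_1,\dots,p_N$, and the $m$ agents send their bits at these indices. This costs $mN$ bits. After the original protocol ends, the center forms

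$$
\tilde{\mathbf z}=\frac TN\sum_{i=1}^Nz_{p_i}\mathbf P\mathbf e_{p_i},\qquad\text{so that}\qquad
\mathbb E\|\tilde{\mathbf z}-\mathbf P\mathbf z\|^2\le\frac{TD}N\le\eta^2T .
$$

It labels sample $p$ by $\ell_p=1$ if $\tilde z_p>1/2$, and by $\ell_p=0$ otherwise. With probability at least $2/3-2\eta$, the type counts are as above and at most $C\eta T$ labels differ from $\mathbf z$.

Define

$$
\Delta=\frac4T\big(\#\{p\text{ clean}:\ell_p=1\}-\#\{p\text{ single}:\ell_p=1\}\big).
$$

On the event just described, $\Delta\ge1-C\eta$. Whenever the type counts are as above, $\Delta\ge-1-4\eta$, and always $\Delta\ge-4$. Hence $\mathbb E\Delta\ge1/3-C\eta\ge1/4$. Equivalently,

$$
\frac1{mT}\sum_{j\le m}\sum_p\delta_{jp}\ge\frac14,\qquad
\delta_{jp}=\Pr(\ell_p=1\mid p\text{ clean})-\Pr(\ell_p=1\mid p\text{ single at }j). \tag{13}
$$

*Step 3: the information on one link.* Fix $j$. Let $\Pi_j$ be the transcript on its link, and write $a_p=a_{jp}$. Define $b_p=*$ if $p$ is noisy, $b_p=0$ if $p$ is clean or single at $j$, and $b_p=1$ otherwise.

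Given $b_p$, the other agents' bits are independent of $a_p$. We may therefore view the link as a two-party protocol. One party holds $(a_p)_p$. The other holds $(b_p)_p$ and simulates the center and the remaining agents.

The pairs $(a_p,b_p)$ are independent across $p$. Each of $(0,*)$, $(1,*)$ and $(0,0)$ has probability $1/4$. We generate the pair through an auxiliary variable $\zeta_p$, which selects one of the following cases.

- With probability $1/4$, the pair is uniform on $\{(0,*),(1,*)\}$.
- With probability $1/4$, it is uniform on $\{(0,*),(0,0)\}$.
- Otherwise, $\zeta_p$ specifies the pair, according to the remaining probability mass.

Given $\zeta=(\zeta_p)_p$, the two parties' inputs are independent. Let $\omega$ denote the shared coins. Conditional independence across samples gives

$$
H(\Pi_j)\ge\sum_pI_p,\qquad I_p=I(a_p,b_p;\Pi_j\mid\zeta,\omega).
$$

Fix $p$, the coins $\omega$, and all $\zeta_q$ with $q\ne p$. Each party can now sample its remaining inputs privately. Let $\Pi_{ab}$ be the law of the transcript when $(a_p,b_p)=(a,b)$.

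We use three facts from [16] about the Hellinger metric, defined by $\mathrm h^2(P,Q)=1-\sum\sqrt{PQ}$.

1. A sample drawn from $P$ or $Q$ according to a fair bit has mutual information at least $\mathrm h^2(P,Q)$ with that bit.
2. For private-coin protocols, $\mathrm h(\Pi_{ab},\Pi_{a'b'})=\mathrm h(\Pi_{ab'},\Pi_{a'b})$.
3. The total variation distance is at most $\sqrt2\,\mathrm h$.

Put $\mathrm h_1=\mathrm h(\Pi_{0*},\Pi_{1*})$ and $\mathrm h_2=\mathrm h(\Pi_{0*},\Pi_{00})$. The first fact gives $I_p\ge\frac14\mathbb E(\mathrm h_1^2+\mathrm h_2^2)$. The second fact and the triangle inequality give

$$
\mathrm h(\Pi_{10},\Pi_{00})\le\mathrm h(\Pi_{10},\Pi_{0*})+\mathrm h_2
=\mathrm h(\Pi_{1*},\Pi_{00})+\mathrm h_2\le\mathrm h_1+2\mathrm h_2 .
$$

The label $\ell_p$ is computed by the second party. Given its input and the transcript, the law of this label does not depend on $a_p$. The third fact therefore yields

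$$
\delta_{jp}^2\le2\,\mathbb E\,\mathrm h^2(\Pi_{10},\Pi_{00})\le10\,\mathbb E(\mathrm h_1^2+\mathrm h_2^2)\le40I_p .
$$

*Step 4: summing over links.* By (13) and the Cauchy–Schwarz inequality,

$$
\sum_{j\le m}H(\Pi_j)\ge\frac1{40}\sum_{j,p}\delta_{jp}^2\ge\frac{mT}{640}.
$$

A random binary string satisfies $H(\Pi_j)\le2\,\mathbb E|\Pi_j|+1$. After subtracting the preliminary step, the original protocol sends at least

$$
m\Big(\frac T{1280}-\frac12-N\Big)
$$

bits in expectation. Since $2\le D\le cT$, this is $\Omega(mT)$ for small $c$. Together with the bound $\Omega(DT)$, this proves (a). ∎
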